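# Undecidability of duality for robust sums of functions of one variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh, Goberna, Long and Volle characterized duality for constrained robust sum problems through the closedness and convexity of a qualifying set. We show that no effective test can replace their criteria, even on the real line. We consider sublinear functions whose slopes, with finitely many exceptions, are the values of finitely many rational polynomials along a geometric sequence of ratio $2^{-\kappa}$. The primal problem has a closed-form solution. Nevertheless, for quadratic polynomials, stable zero duality gap is $\Pi^0_1$-complete and stable strong duality is $\Pi^1_1$-complete. The latter result needs either one extended real-valued function or perturbations restricted to $[0,1]$. We also construct a problem for which strong duality holds at every computable perturbation but is not stable. Both stable properties are decidable for polynomials of degree one, and for partial robust sums with a prescribed number of terms.

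**Keywords** Robust sums · stable zero duality gap · stable strong duality · closedness criteria · undecidability

**Mathematics Subject Classification:** 90C46 · 49N15 · 03D35

## 1 Introduction

Extending the unconstrained theory of [5], Dinh, Goberna, Long and Volle [4] studied the problems

$$(\mathrm{RP}_{x^*})\qquad \inf\Big\{\sup_{J\in\mathcal H}\sum_{i\in J}f_i(x)-\langle x^*,x\rangle : G(x)\in -S\Big\}.$$

Here $S$ is a convex cone and $\mathcal H$ is contained in the collection $\mathcal F(I)$ of nonempty finite subsets of $I$. The choice $\mathcal H=\mathcal F(I)$ gives the *robust sum*. Other examples are the collection $\mathcal H_m$ of $m$-element sets and the collection of initial segments of $\mathbb N$, which gives the *sequential* robust sum. The dual problem is

$$(\mathrm{RD}_{x^*})\qquad \sup_{J\in\mathcal H,\ \lambda\in S^+,\ (x_i^*)_{i\in J}}\Big\{-\sum_{i\in J}f_i^*(x_i^*)-(\lambda G)^*\Big(x^*-\sum_{i\in J}x_i^*\Big)\Big\}.$$

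*Zero duality gap* means that the two values agree, and *strong duality* that the dual value is also attained. These properties are *$\mathcal V$-stable* if they hold for all $x^*\in\mathcal V$, and *stable* if they hold for all $x^*$. For feasible problems with closed convex data, [4, Theorem 2] shows that stable strong duality holds exactly when

$$\mathcal Q=\bigcup_{J\in\mathcal H}\sum_{i\in J}\operatorname{epi}f_i^*+\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda G)^*$$

is $w^*$-closed and convex. Theorems 3 and 4 of [4] use the same set to characterize zero duality gap and a subdifferential formula.

We ask whether these criteria can be improved to conditions that one can check on the data. A negative answer would say little if the $f_i$ were generated by an arbitrary algorithm, or if the primal problem were itself intractable. We therefore take the constraint $|x|\le1$ in $\mathbb R$ and, apart from finitely many sublinear functions, the functions

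$$f_{n,\nu}(x)=\max\{a_\nu(\beta^n)x,\ b_\nu(\beta^n)x\},\qquad n\in\mathbb N,\quad \nu=1,\dots,N.$$

Here $\beta=2^{-\kappa}$, and $a_\nu,b_\nu$ are rational polynomials vanishing at $0$. The primal value is found by summing geometric series. For $\mathcal H=\mathcal F(I)$ and polynomials of degree at most two, we prove the following.

- There is one family of linear functions for which zero duality gap and strong duality at a given rational $x^*$ are both undecidable (Theorem 1).
- With $N$ and $\kappa$ part of the data, stable zero duality gap is $\Pi^0_1$-complete. Stable strong duality is $\Pi^1_1$-complete if one function may take the value $+\infty$, and so is $[0,1]$-stable strong duality for real-valued functions (Theorem 3).

Thus the quantifier over all real perturbations cannot be eliminated from the criterion for stable strong duality. No condition on the data that quantifies only over integers is equivalent to it, even if the condition may also assert the existence of Slater points or sequences of multipliers.

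We know of no earlier lower bound for the criteria of [4]. Table 1 lists the nearest results on related questions.

| Paper | Year | Question | Dimension | Result |
|---|---|---|---|---|
| [7] | 1993 | Does a self-affine set meet the diagonal? | 2 | undecidable |
| [9] | 2011 | Is a finite union of polytopes convex? | variable | coNP-complete |
| [12] | 2014 | Does a graph-directed self-affine set fill the square? | 2 | undecidable |
| [10] | 2019 | Can a linear system, with controls in a finite union of affine subspaces, reach a given state? | variable | undecidable |

**Table 1**

Some robust integer programs with decision-dependent uncertainty are undecidable [15], but there the difficulty lies in the primal problem. For linear $f_i$ with summable positive slopes, stable zero duality gap reduces to Kakeya's criterion for subsums to fill an interval [13]. Duality at one point is then a relative of the target discounted-sum problem [3]; see [2] for undecidability results on automata with several discount factors.

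We borrow three ideas: reading digits at different speeds [7, 12], simulating a Turing machine by a queue (compare Post's tag systems in [14]), and encoding trees by recurring computations [11]. The main new ingredient is Proposition 4. It shows that two sequences of intervals suffice to give dual attainment at all perturbations in a certain interval, except on a Cantor set whose points encode computations.

Section 2 contains the model and the machines to be simulated. Section 3 treats a single perturbation, and Section 4 stable duality. Section 5 shows that the degree two is optimal and examines the other collections $\mathcal H$ mentioned above.

## 2 Preliminaries

### 2.1 Basic notations

We write $\mathbb N=\{1,2,\dots\}$. A set of finite objects is $\Sigma^0_1$ if it is computably enumerable, and $\Pi^0_1$ if its complement is. It is *arithmetical* if it can be defined from a decidable relation by quantifiers over integers. It is $\Pi^1_1$ (respectively, $\Sigma^1_1$) if it is defined by an arithmetical formula preceded by a universal (respectively, existential) quantifier over integer sequences. Completeness for these classes refers to computable many-one reductions.

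We use three classical facts [16], the last two due to Kleene. Trees consist of finite sequences of nonnegative integers.

- **(F1)** The set of Turing machines that halt on the empty tape is $\Sigma^0_1$-complete.
- **(F2)** There is a uniformly decidable sequence of trees $T_e$ such that $\{e: T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. No $\Pi^1_1$-complete set is $\Sigma^1_1$.
- **(F3)** Some decidable tree has an infinite branch but no hyperarithmetical one.

The hyperarithmetical sequences include the computable ones, and anything computable from a hyperarithmetical sequence is hyperarithmetical.

### 2.2 The dual scheme for support functions

From now on, $G(x)=(x-1,-x-1)$ for $x\in\mathbb R$, and $S=\mathbb R^2_+$. Each $f_i(x)=\sup_{y\in C_i}xy$ is the support function of a nonempty closed interval $C_i$, possibly a singleton. Put

$$C_J:=\sum_{i\in J}C_i,\qquad E:=\bigcup_{J\in\mathcal H}C_J,\qquad K:=\overline{\operatorname{co}}\,E,$$

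with $C_\emptyset:=\{0\}$.

**Proposition 1** *One has $\inf(\mathrm{RP}_{x^*})=-\operatorname{dist}(x^*,K)$ and $\sup(\mathrm{RD}_{x^*})=-\operatorname{dist}(x^*,E)$. The supremum is attained if and only if $x^*$ has a nearest point in $E$. Consequently:*

*(i) At $x^*\in K$, zero duality gap means $x^*\in\overline E$, and strong duality means $x^*\in E$.*

*(ii) Stable zero duality gap means $\overline E=K$, and stable strong duality means $E=K$.*

*Proof.* The objective is the support function of $K$, which gives the first formula. Next, $f_i^*$ is the indicator function of $C_i$. The function $(\lambda G)^*$ equals $\lambda_1+\lambda_2$ at $\lambda_1-\lambda_2$ and $+\infty$ elsewhere. So the dual maximizes $-|x^*-y|$ over $y\in E$. The other assertions follow. $\square$

A *geometric family of degree $p$* is specified by:

- a number $\beta=2^{-\kappa}$ with $\kappa\in\mathbb N$;
- finitely many *initial* closed intervals, with rational or infinite endpoints;
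- $N\ge1$ pairs $a_\nu,b_\nu\in\mathbb Q[t]$ of degree at most $p$, vanishing at $0$, with $a_\nu\le b_\nu$ on $[0,\beta]$.

Its members are the initial intervals and, for each $n\in\mathbb N$, the $N$ intervals $[a_\nu(\beta^n),b_\nu(\beta^n)]$, said to have *level* $n$. The family is *real-valued* if its initial intervals are bounded.

Until Section 5 we take $\mathcal H=\mathcal F(I)$. Then $0\in\overline E$, and the endpoints of $K$ are $\sum_i\min\{\inf C_i,0\}$ and $\sum_i\max\{\sup C_i,0\}$. Each polynomial has constant sign near $0^+$, so these endpoints are rational or infinite and can be computed exactly.

**Proposition 2** *For geometric families, strong duality at a rational $x^*$ is a $\Sigma^0_1$ property. Zero duality gap at a rational $x^*$ and stable zero duality gap are $\Pi^0_1$. Stable and $[0,1]$-stable strong duality are $\Pi^1_1$.*

*Proof.* Strong duality at $x^*$ means that $\operatorname{dist}(x^*,C_J)=\operatorname{dist}(x^*,K)$ for some $J$. This gives the first and last assertions.

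Let $E^{(n)}$ be the union of the $C_J$, with $J$ possibly empty, that use no level above $n$. One can compute rationals $\epsilon_n\to0$ such that

$$E^{(n)}\subset\overline E\subset E^{(n)}+[-\epsilon_n,\epsilon_n].$$

The gap vanishes at $x^*$ if and only if $\operatorname{dist}(x^*,E^{(n)})\le\operatorname{dist}(x^*,K)+\epsilon_n$ for all $n$. It vanishes everywhere if and only if $K\subset E^{(n)}+[-\epsilon_n,\epsilon_n]$ for all $n$. For each $n$ these conditions are decidable. $\square$

### 2.3 Queue machines

Let $k,l\ge2$ be integers. The *symbols* are $-1,0,\dots,k$, and $0$ is the *blank*. The *states* are the numerical states $0,\dots,l$ together with $\mathsf{stop}$ and $\mathsf{exit}$. A *machine* is a nonempty set $\mathcal T$ of transitions

$$\tau=(q,s,\varepsilon;\ q',s',s''),\qquad 1\le q\le l-1,\quad 0\le s\le k-1,\quad \varepsilon\in\{0,1\},$$

whose *outputs* are a state $q'$ and symbols $s',s''$. The states $0,l$ and the symbols $-1,k$ are called *blocking*. No transition reads them.

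A *configuration of level $n$* is a tuple $c=(q;s_n,\dots,s_{2n-1})$, consisting of a state and a queue of $n$ symbols. On an *input* $\xi\in\{0,1\}^{\mathbb N}$, a transition applies to $c$ if it begins with $(q,s_n,\xi_n)$. It leads to the configuration

$$(q';s_{n+1},\dots,s_{2n-1},s',s'')$$

of level $n+1$. A *run* is a finite or infinite sequence of such steps. A run is *accepting* if it ends at some level $n$ in $(\mathsf{stop};0,\dots,0)$ and $\xi_j=0$ for all $j\ge n$.

Let $c_*:=(1;0)$, let $\Xi:=\{\xi:\xi_1=0\}$, and let $\mathbf 0$ be the zero input. A machine is *live* if, on every $\xi\in\Xi$, some run from $c_*$ is infinite or ends in $\mathsf{exit}$. It is *saturated* if $\mathcal T$ is closed under replacing $q'$ by a blocking state and under replacing $s'$ or $s''$ by a blocking symbol.

**Lemma 1** *(a) There are a machine and computable sequences of configurations $c_e,c'_e$, with numerical states and levels at least $2$, that behave as follows on the input $\mathbf 0$. No run from them ends in $\mathsf{exit}$. If the $e$-th Turing machine halts on the empty tape, then $c_e$ has an accepting run, while the runs from $c'_e$ have bounded length and none ends in $\mathsf{stop}$. Otherwise, both have an infinite run and no run ending in $\mathsf{stop}$.*

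*(b) From a Turing machine one can compute a saturated machine that is live if the Turing machine does not halt on the empty tape. If it halts, the runs from $c_*$ on $\mathbf 0$ have bounded length and none ends in $\mathsf{stop}$ or $\mathsf{exit}$.*

*(c) From a decision procedure for a tree $T$ one can compute a saturated live machine with the following property. Let $U$ be the set of $\xi\in\Xi$ on which no run from $c_*$ is accepting or ends in $\mathsf{exit}$. Then $U\neq\emptyset$ if and only if $T$ has an infinite branch, and each $\xi\in U$ computes such a branch.*

*Proof.* Consider a one-tape Turing machine whose $j$-th move may depend on a bit $\zeta_j$, where $\zeta_1=0$. Record its state in the scanned cell. One move then replaces each cell by a function $\phi_{\zeta_j}$ of that cell and its two neighbours.

We store the tape in the queue as a word $g_0\cdots g_r\,\#_1\#_2$ of nonblank, nonblocking symbols, possibly separated by blanks. Cells outside the word are empty and are denoted by $\sqcup$. The state remembers the current bit and the last two cells read, initially $\sqcup,\sqcup$. The rules are as follows.

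- On a blank, keep the state and append two blanks.
- On $g_i$, append $\phi(g_{i-2},g_{i-1},g_i)$ and a blank.
- On $\#_1$, append $\phi(g_{r-1},g_r,\sqcup)$ and $\phi(g_r,\sqcup,\sqcup)$.
- On $\#_2$, append $\#_1\#_2$, reset the two remembered cells, and take the input bit as the next $\zeta_j$.

An input bit $1$ at a step that does not read $\#_2$ leads instead to $\mathsf{exit}$. Each pass through the word takes finitely many steps and simulates one move. When a cell carrying a halting state is read with input bit $0$, we are free to provide no transition, to go to $\mathsf{exit}$, or to go to a *draining* state. The draining state reads any nonblocking symbol and any bit, appends two blanks, and passes either to itself or to $\mathsf{stop}$. It offers an infinite run on every input, and an accepting run on every input with finitely many ones.

(a) Use a Turing machine that ignores $\zeta$ and, given $(e,i)$ with $i\in\{0,1\}$, simulates the $e$-th machine and then halts in a state $h_i$. Drain at $h_0$ and provide no transition at $h_1$. Let $c_e$ and $c_e'$ encode the initial tapes for $(e,0)$ and $(e,1)$.

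For (b) and (c), begin at $c_*$ with three preliminary steps, all of which read blanks. The first appends two blanks, and the next two append the initial word $g_0\#_1\#_2$ and a blank. Finally, add all the transitions required for saturation. A modified output is never read, so undoing the modifications turns any run into a run of the original machine of the same length. Hence saturation changes neither the possible lengths of runs nor the reachability of $\mathsf{stop}$ and $\mathsf{exit}$.

(b) Simulate the given machine, and provide no transition when it halts.

(c) Use a Turing machine that requests bits at designated moves, excluding the first, and halts if it receives a $1$ at any other move. It parses the requested bits as $0^{m_1}10^{m_2}1\cdots$. After the $j$-th one, it tests whether $(m_1,\dots,m_j)\in T$ and halts if not. It runs forever on some $\zeta$ with infinitely many ones exactly when $T$ has an infinite branch, and any such $\zeta$ computes a branch.

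Go to $\mathsf{exit}$ when this machine halts. Also allow the first step from $c_*$ to enter the draining state. The resulting machine is live, and $U$ consists of the inputs with infinitely many ones on which the simulation never exits. Such an input computes a sequence $\zeta$ as above. Conversely, given such a $\zeta$, supply its bits at the steps reading $\#_2$ and supply zeros at all other steps. This defines an element of $U$. $\square$

## 3 Zero duality gap and strong duality at a given perturbation

We now associate a geometric family with a machine. Put

$$L:=(2k+4)(l+1)-1,\qquad N:=|\mathcal T|+2,\qquad \eta:=\frac1{10N},\qquad\theta:=\frac{\eta}{100}.$$

Choose $\beta=2^{-\kappa}$ so small that $M:=\eta/\beta\ge100NL$. Then

$$\eta\le\tfrac1{30},\qquad NM\beta=\tfrac1{10},\qquad NL\beta\le\theta,\qquad 2k+1\le L/3. \tag{1}$$

Give numerical states the weights $w(q):=M+2+(2k+4)q$, and put $w(\mathsf{stop}):=0$ and $w(\mathsf{exit}):=M/2$. Define

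$$d(q,s,\varepsilon):=w(q)+2s+\varepsilon .$$

On triples with a numerical state, $d$ is a bijection onto $M+\{0,\dots,L\}$. In particular,

$$d(0,-1,0)=M,\qquad d(l,k,0)=M+L-1. \tag{2}$$

The *value* of a configuration $c=(q;s_n,\dots,s_{2n-1})$ on the input $\xi$ is

$$v(c,\xi):=w(q)\beta^n+\sum_{j=n}^{2n-1}2s_j\beta^j+\sum_{j\ge n}\xi_j\beta^j .$$

For a transition $\tau=(q,s,\varepsilon;q',s',s'')$, let $d_\tau:=d(q,s,\varepsilon)\in[M+2,M+L-2]$ and

$$u_\tau(t):=\big(d_\tau-\beta w(q')\big)t-2(s'+\beta s'')t^2.$$

If $\tau$ leads from $c$, of level $n$, to $c'$, then direct substitution gives

$$v(c,\xi)=u_\tau(\beta^n)+v(c',\xi). \tag{3}$$

The quadratic term is what writes the two new symbols at positions $2n$ and $2n+1$. From (1) we also get

$$|\beta^{-n}v(c,\xi)-d(q,s_n,\xi_n)|\le\theta,\qquad |\beta^{-n}u_\tau(\beta^n)-d_\tau|\le2\eta. \tag{4}$$

The $N$ members of level $n$ will be the singletons $\{u_\tau(\beta^n)\}$, $\tau\in\mathcal T$, and the intervals $\beta^nB_1$ and $\beta^nB_2$, where

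$$B_1:=\Big[L,\ M-\frac1{10}-\frac\eta2\Big],\qquad B_2:=\Big[M+\frac\eta2,\ M+\frac9{10}-\frac\eta2\Big].$$

Their right endpoints lie in $\beta^n[M-1,M+L]$. If $R_n$ denotes the sum of these endpoints, then (1) yields, for $n\ge0$,

$$\Big(\frac1{10}-\theta\Big)\beta^n\le R_{n+1}\le\sum_{j>n}R_j\le\Big(\frac1{10}+2\theta\Big)\beta^n. \tag{5}$$

Let $E_n$ be the union of the $C_J$ over all finite sets $J$, possibly empty, of members of level at least $n$. The next lemma says that a sum approximating the value of a configuration must follow the machine.

**Lemma 2** *Let $c=(q;s_n,\dots,s_{2n-1})$ with $q\ne\mathsf{exit}$. Let $p\in E_n$ satisfy $|v(c,\xi)-p|\le\eta\beta^n/4$, and fix a representation of $p$ as a sum.*

*If $q$ is numerical, the sum has exactly one term of level $n$, namely $u_\tau(\beta^n)$ for a transition $\tau$ that applies to $c$. If $q=\mathsf{stop}$, it has no term of level $n$, and $s_n=\xi_n=0$.*

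*Proof.* Write $d=d(q,s_n,\xi_n)$, and let $\beta^nz$ be the sum of the terms of level $n$. By (4), (5) and $3\theta+\eta/4<\eta/3$,

$$d-\frac1{10}-\frac\eta3\le z\le d+\frac\eta3. \tag{6}$$

If $q=\mathsf{stop}$, then $d$ is an integer with $|d|\le L/3$. Any term of level $n$ would give $z\ge L$, so there is none. Now (6) gives $2s_n+\xi_n=d=0$, whence $s_n=\xi_n=0$.

If $q$ is numerical, then $d\in M+\{0,\dots,L\}$, and (6) excludes the following cases.

- There is no term, or only a term from $\beta^nB_1$. Then $z\le M-\frac1{10}-\frac\eta2$.
- There are at least two terms. Then $z\ge M+L+\frac\eta2$.
- There is only a term from $\beta^nB_2$. Then $z\ge d+\frac\eta2$ if $d=M$, and $z\le d-\frac1{10}-\frac\eta2$ if $d\ge M+1$.

So the only term is some $u_\tau(\beta^n)$. By (4) and (6), the integer $d_\tau-d$ has absolute value less than $1$. Thus $d_\tau=d$, which means that $\tau$ applies to $c$. $\square$

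**Proposition 3** *Let $c$ have a numerical state, let $y=v(c,\xi)$, and consider the runs from $c$ on $\xi$.*

*(i) One has $y\in E_1$ if and only if some run is accepting or ends in $\mathsf{exit}$. An accepting run represents $y$ using singletons only.*

*(ii) If some run is infinite, then $y$ is a limit of finite sums of distinct singleton members.*

*(iii) If the runs have bounded length and none ends in $\mathsf{stop}$ or $\mathsf{exit}$, then $y\notin\overline{E_1}$.*

*Proof.* Let $n_0$ be the level of $c$. By (3), a run from $c$ to a configuration $c'$ of level $n$ gives

$$y=\sum_{j=n_0}^{n-1}u_{\tau_j}(\beta^j)+v(c',\xi). \tag{7}$$

The last term is zero for an accepting run and tends to zero along an infinite run. In the state $\mathsf{exit}$ it lies in $\beta^n[M/2-L,M/2+L]\subset\beta^nB_1$. This proves (ii) and the sufficiency in (i).

Next, $y+\eta\beta^{n_0}/4<\beta^{n_0-1}$, whereas terms of level below $n_0$ are at least $L\beta^{n_0-1}$. Hence a sum $p\in E_1$ with $|y-p|\le\eta\beta^{n_0}/4$ uses only levels $n\ge n_0$.

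Suppose that $y=p\in E_1$ and that no run ends in $\mathsf{exit}$. Apply Lemma 2 repeatedly, each time subtracting the term of the current level from both the sum and the value. By (3) this produces a run. As the sum is finite, the run reaches $\mathsf{stop}$ at some level $n$. Lemma 2 then gives $s_n=\xi_n=0$. Deleting $s_n$ and appending two blanks preserves the value, so the lemma applies again at level $n+1$, and so on. Thus the whole queue and all the remaining input bits vanish, and the run is accepting.

For (iii), choose a level $m>n_0$ that no run reaches. If $p\in E_1$ satisfied $|y-p|\le\eta\beta^m/4$, the same procedure would produce a run reaching level $m$. $\square$

**Theorem 1 (Duality at a given perturbation)** *There is a geometric family of degree two, consisting of linear functions with positive slopes, such that:*

*(i) the set of rational $x^*$ at which strong duality holds is $\Sigma^0_1$-complete;*

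*(ii) the set of rational $x^*$ at which zero duality gap holds is $\Pi^0_1$-complete.*

*Proof.* Take the machine of Lemma 1(a) and keep only the singletons. Then $E\subset E_1$ and $K\supset[0,M\beta]$. The numbers $v(c_e,\mathbf 0)$ and $v(c'_e,\mathbf 0)$ are rational, computable from $e$, and lie in $(0,\beta)\subset K$.

By Propositions 1 and 3, strong duality holds at $v(c_e,\mathbf 0)$ exactly when the $e$-th Turing machine halts. Zero duality gap holds at $v(c'_e,\mathbf 0)$ exactly when it does not. Apply (F1) and Proposition 2. $\square$

## 4 Stable zero duality gap and stable strong duality

For stable duality we must also control the perturbations that encode no computation. For $\xi\in\Xi$ put

$$y_\xi:=v(c_*,\xi)=w(1)\beta+\sum_{j\ge2}\xi_j\beta^j.$$

Let $\xi|n$ be obtained from $\xi$ by replacing all bits after the $n$-th by zeros, and let

$$V_n(\xi):=\{y:|y-y_{\xi|n}|\le\tfrac34\eta\beta^n\}.$$

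The interval $V_1:=V_1(\xi)$ does not depend on $\xi\in\Xi$.

**Proposition 4** *If the machine is saturated and live, then $V_1\setminus E_1\subset\{y_\xi:\xi\in\Xi\}$.*

*Proof.* The set $\beta^{-n}E_n$ contains $B_1$, $B_2$, their translates by $\beta^{-n}R_{n+1}$, and $B_1+B_2$. Both $B_i$ have length greater than $1/2$. By (5), the set therefore contains

$$\Big[L,\,M-\frac\eta2-\theta\Big]\cup\Big[M+\frac\eta2,\,M+1-\frac\eta2-\theta\Big]\cup\Big[M+L+\frac\eta2,\,2M\Big]. \tag{8}$$

Fix $y\in V_1\setminus E_1$. We choose the bits of $\xi$ inductively so that $y\in V_j(\xi)$ for all $j$, which implies $y=y_\xi$. Let $n\ge2$, suppose the first $n-1$ bits have been chosen, and set the others to zero for the moment.

We claim that there is a run of $n-1$ steps from $c_*$ on $\xi$. Otherwise, by liveness, some run ends in $\mathsf{exit}$ at a level $j\le n-1$. Applying (7) with the input $\xi|j$ and using $y\in V_j(\xi)$, we obtain

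$$y-\sum_{i<j}u_{\tau_i}(\beta^i)\in\beta^j[M/2-L,M/2+L]\subset\beta^jB_1.$$

This contradicts $y\notin E_1$ and proves the claim.

In a run of $n-1$ steps, the final state is an output of step $n-1$, and $s_n$ is an output of step $\lfloor n/2\rfloor$. Neither has been read. By saturation, we can change this pair to $(0,-1)$, or to $(l,k)$, and still have a run. Let $p_-$ and $p_+$ be the sums $\sum_{i<n}u_{\tau_i}(\beta^i)$ along these two runs.

Write $y=y_{\xi|n-1}+\beta^nz$, so that $|z|\le\frac34M$. By (2), (4) and (7),

$$y-p_-=\beta^n(M+z+e_-),\qquad y-p_+=\beta^n(M+L-1+z+e_+),$$

with $|e_\pm|\le\theta$. Since $p_\pm+E_n\subset E_1$, neither difference belongs to $E_n$. The first two intervals of (8), applied to $y-p_-$, exclude

$$z\in[-\tfrac34M,-\tfrac34\eta]\cup[\tfrac34\eta,1-\tfrac34\eta].$$

The third, applied to $y-p_+$, excludes $z\in[1+\frac34\eta,\frac34M]$. Hence $|z-\varepsilon|<\frac34\eta$ for some $\varepsilon\in\{0,1\}$, and we take $\xi_n:=\varepsilon$. $\square$

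Two more functions take care of the perturbations outside $V_1$.

**Lemma 3** *Let $0\in F\subset[0,\rho]$ with $\sup F=\rho$. Let $0<\alpha<\gamma\le\rho$ and $4\rho\le\omega\le+\infty$. Put*

$$C_-:=[\alpha-2\rho,\alpha-\rho],\qquad C_+:=[\gamma-\alpha+2\rho,\omega]\cap\mathbb R,$$

*and $F':=F+(\{0\}\cup C_-)+(\{0\}\cup C_+)$. Then $0\in F+C_-$, the sets $F'$ and $F$ agree on $(\alpha,\gamma)$, and*

$$F\cup[\alpha-2\rho,\alpha)\cup[\gamma,\omega+\rho)\ \subset\ F'\ \subset\ [\alpha-2\rho,\omega+\rho].$$

*Proof.* Since $\omega\ge4\rho$, one has $C_+\cup(C_-+C_+)=[\gamma,\omega]\cap\mathbb R=:D$. Thus $F'=F\cup(F+C_-)\cup(F+D)$. Both $C_-$ and $D$ have length at least $\rho$. Hence $F+C_-$ is an interval with endpoints $\alpha-2\rho$ and $\alpha$, and $F+D$ is an interval with endpoints $\gamma$ and $\omega+\rho$. Each contains its left endpoint, and the assertions follow. $\square$

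We apply the lemma with

$$F=E_1,\qquad \rho=\sum_{n\ge1}R_n,\qquad \alpha=y_{\mathbf 0}-\frac{\eta\beta}2,\qquad\gamma=y_{\mathbf 0}+\frac{\eta\beta}2 .$$

The numbers $\rho,\alpha,\gamma$ are rational and computable from the machine. They satisfy $0<\alpha<\gamma\le R_1\le\rho<1/4$, so we may take $\omega\in\{1,+\infty\}$.

Let $\mathcal C_\omega$ be the geometric family of Section 3 with the initial intervals $C_-$ and $C_+$ added. Its set $E$ equals $F'$, because $0$ is also a nonempty sum. The family $\mathcal C_1$ is real-valued. In $\mathcal C_\infty$, only the support function of $C_+$ takes the value $+\infty$.

**Theorem 2 (The set where duality fails)** *Let the machine be saturated, and consider runs from $c_*$.*

*(i) If the machine is live, then $\mathcal C_1$ and $\mathcal C_\infty$ have stable zero duality gap. Strong duality for $\mathcal C_\infty$ fails exactly on*

$$Y:=\{y_\xi:\ \xi\in\Xi,\text{ and no run on }\xi\text{ is accepting or ends in }\mathsf{exit}\}.$$

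*Moreover, $Y$ is the set of points of $[0,1]$ at which strong duality fails for $\mathcal C_1$.*

*(ii) If the runs on some $\xi\in\Xi$ have bounded length and none ends in $\mathsf{stop}$ or $\mathsf{exit}$, then both families have a positive duality gap at $y_\xi$.*

*Proof.* Since $0\le y_\xi-y_{\mathbf 0}\le2\beta^2<\eta\beta/2$, all the $y_\xi$ lie in $(\alpha,\gamma)$, where $E$ and $E_1$ agree. So (ii) follows from Propositions 1 and 3(iii).

For (i), note that $[\alpha,\gamma]\subset V_1$. Lemma 3 and Propositions 3(i) and 4 give

$$K=[\alpha-2\rho,\omega+\rho]\cap\mathbb R,\qquad [\alpha-2\rho,\omega+\rho)\setminus E=Y.$$

By liveness and Proposition 3(ii), $Y\subset\overline E$, so $\overline E=K$. The left endpoint of $K$ belongs to $E$, so strong duality also holds to the left of $K$. Proposition 1 completes the proof. $\square$

**Theorem 3 (Complexity of stable duality)** *For geometric families of degree two and $\mathcal H=\mathcal F(I)$:*

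*(i) stable zero duality gap is $\Pi^0_1$-complete, even for real-valued families;*

*(ii) stable strong duality is $\Pi^1_1$-complete, even when only one function is not real-valued;*

*(iii) $[0,1]$-stable strong duality is $\Pi^1_1$-complete, even for real-valued families.*

*The hardness in (ii) and (iii) persists under the promise of stable zero duality gap.*

*Proof.* The upper bounds are in Proposition 2.

For (i), apply Theorem 2 to the machine of Lemma 1(b). The family $\mathcal C_1$ has stable zero duality gap exactly when the given Turing machine does not halt. Now use (F1).

For (ii) and (iii), apply Theorem 2(i) to the machine of Lemma 1(c) for the tree $T_e$. Then $Y=\{y_\xi:\xi\in U\}$ is empty exactly when $T_e$ has no infinite branch. Now use (F2). $\square$

**Corollary 1 (No criterion by certificates)** *For geometric families of degree two, stable strong duality is not equivalent to any condition of the form "there exists a sequence of real numbers that, together with the data, satisfies a given arithmetical formula".*

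*Proof.* Such a condition is $\Sigma^1_1$. Apply Theorem 3(ii) and (F2). $\square$

**Corollary 2 (Computable perturbations do not suffice)** *There is a geometric family of degree two with stable zero duality gap for which strong duality holds at every hyperarithmetical $x^*$, hence at every computable $x^*$, but fails at some $x^*\in[0,1]$.*

*Proof.* Apply Lemma 1(c) to the tree of (F3), and take $\mathcal C_\infty$. Then $Y\neq\emptyset$. As $\beta<1/4$, the bits of $\xi$ can be computed successively from rational approximations of $y_\xi$. So each point of $Y$ computes an infinite branch of the tree and is not hyperarithmetical. $\square$

*Remark 1* At $x=0$, the subdifferential formula of [4, Theorem 4] reads $K=E$. Indeed, every $J$ is active, $\partial f_i(0)=C_i$, and complementarity forces $\lambda=0$. So the validity of that formula at a single point is already $\Pi^1_1$-complete.

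*Remark 2* Without the constraint, the primal value is $0$ on $K$, the dual value is $0$ on $E$, and each is $-\infty$ elsewhere. In the unconstrained setting of [5], stable zero duality gap thus means $E=K$ and is itself $\Pi^1_1$-complete.

## 5 Special cases: decidable duality

### 5.1 Families of degree one

**Proposition 5** *For geometric families of degree one and $\mathcal H=\mathcal F(I)$, all the properties in Proposition 2 are decidable.*

*Proof.* Let $b=1/\beta$. Call a subset of $\mathbb R^r$ *recognizable* if the base-$b$ expansions of its points, read in parallel, form the language of a Büchi automaton. Recognizable sets include the rational polyhedra, are effectively closed under products, Boolean operations and projections, and have a decidable emptiness problem [1].

The set $\Lambda:=\{\sum_{n\in J}\beta^n:J\subset\mathbb N\text{ finite}\}$ is recognizable, since its fractional expansions form the language $\{0,1\}^*0^{\infty}\cup\{0,1\}^*0(b-1)^{\infty}$. In degree one, $E$ is the union of the intervals

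$$C_{J_0}+\sum_{\nu=1}^N[\mu_\nu a_\nu(1),\ \mu_\nu b_\nu(1)].$$

Here $J_0$ is a set of initial indices and $\mu_\nu\in\Lambda$, with $J_0\ne\emptyset$ or some $\mu_\nu\neq0$. So $E$ is effectively recognizable. By Proposition 1, each property is a first-order statement about $(\mathbb R,+,<,E)$ with rational constants. $\square$

### 5.2 Partial robust sums and finite families

For the sequential robust sum, list the initial intervals first and the others in lexicographic order of $(n,\nu)$.

**Proposition 6** *For geometric families of any degree, all the properties in Proposition 2 are decidable for $\mathcal H_m$ and for the sequential robust sum.*

*Proof.* The first-order theory of the ordered field $\mathbb R$ with a predicate for $2^{\mathbb Z}$ is decidable [6]. The set $\{\beta^n:n\in\mathbb N\}$ is definable in this structure. For $\mathcal H_m$, one defines $E$ by quantifying over $m$ distinct indices. For the sequential sum, summing geometric progressions shows that each finite endpoint of the partial sum ending at $(n,\nu)$ is a rational polynomial in $\beta^n$. In both cases $E$ is effectively definable, and Proposition 1 applies. $\square$

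For finite families of intervals, $\mathcal Q$ is closed and its convexity is decidable. Lemma 3 also determines the cost of that decision.

**Proposition 7** *For finite families of bounded intervals with rational endpoints written in binary, stable strong duality is $\Pi^p_2$-complete under polynomial-time reductions. This holds for $\mathcal F(I)$, and for $\mathcal H_m$ with $m$ part of the data.*

*Proof.* The equality $E=K$ holds if and only if, for each $J\in\mathcal H$ with $\max C_J<\max K$, there is $J'\in\mathcal H$ with $\min C_{J'}\le\max C_J<\max C_{J'}$. This is a $\Pi^p_2$ condition.

Given positive integers $z_1,\dots,z_r$ and $\alpha<\gamma$, it is $\Pi^p_2$-complete to decide whether every integer of $[\alpha,\gamma)$ is a subset sum of the $z_j$ [8]. We may assume $\gamma\le\rho:=1+\sum_jz_j$, since otherwise the answer is negative. Put $F:=[0,1]+\sum_j\{0,z_j\}$. The answer is positive exactly when $(\alpha,\gamma)\subset F$.

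Consider the family $[0,1],\{z_1\},\dots,\{z_r\},C_-,C_+$, with $C_\pm$ as in Lemma 3 and $\omega=4\rho$. For $\mathcal F(I)$, its set $E=F'$ is closed. By Lemma 3, it equals $K$ exactly when $(\alpha,\gamma)\subset F$. For $\mathcal H_m$, take $m=r+3$ and add $m$ copies of $\{0\}$, which gives the same set $E$. $\square$
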